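# Gibbs Partition Functions Without the Hamiltonian: Optimal Quantum Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that estimate a partition function from Gibbs samples also evaluate the Hamiltonian on those samples. We ask whether this is necessary. Classically it is: without energies, a state space of size $e^q$ requires $\Omega(e^{q/2})$ samples. We show that coherent Gibbs states suffice on their own, and we determine their cost up to constant factors. For energies in $\{0,\dots,n\}$ with $q\le n\le \mathrm{poly}(q)$, relative error $\varepsilon$ takes $\Theta(q/\varepsilon)$ reflections about these states, or $\Theta(q^2/\varepsilon^2)$ copies of them. The previous lower bound for reflections, due to Chen and Nannicini, was $\Omega(1/\varepsilon)$. Our lower bounds persist even if $o(\sqrt{q/\ln q}/\varepsilon)$ quantum queries to the Hamiltonian are allowed. The algorithms rest on an exact factorization of an exponentially small overlap into overlaps close to one. They also estimate the ground-state degeneracy of an unknown quantum Hamiltonian from its thermofield doubles, at a cost polylogarithmic in the inverse energy gap.

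## 1 Introduction

Many problems in counting, inference and statistical physics come down to evaluating a partition function. The standard way to approximate one is simulated annealing: sample from the Gibbs distribution at a sequence of temperatures, compute the energy of each sample, and average suitable functions of these energies [8, 11, 12, 16]. Quantum algorithms follow the same plan, with coherent encodings of the distributions, called *qsamples*, in place of samples [2, 6, 9, 14].

Arunachalam, Havlicek, Nannicini, Temme and Wocjan [2] observed that the relative variance of Huber's paired-product estimator is the reciprocal of the squared overlap of two qsamples. The first stage of their algorithm, which chooses the temperatures, therefore only compares qsamples with one another. Energies enter in the second stage, which computes the estimate. We ask whether they have to enter at all: *can a partition function be read off its qsamples alone, and at what cost?* We set up the problem before stating the answer.

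### 1.1 Estimating partition functions without energies

Let $\Omega$ be a finite set, let $q=\ln|\Omega|\ge2$, and let $H:\Omega\to\{0,\dots,n\}$ have minimum value $0$, as in [2]. For $\beta\in[0,\infty]$, define
$$
Z(\beta)=\sum_{x\in\Omega}e^{-\beta H(x)},\qquad \mu_\beta(x)=\frac{e^{-\beta H(x)}}{Z(\beta)},\qquad |\mu_\beta\rangle=\sum_x\sqrt{\mu_\beta(x)}\,|x\rangle .
$$
Thus $Z(\infty)$ counts the ground states. We distinguish three resources:

- a *copy* of $|\mu_\beta\rangle$, for a $\beta$ chosen by the algorithm;
- a controlled *reflection* $2|\mu_\beta\rangle\langle\mu_\beta|-\mathbb I$, for a $\beta$ chosen by the algorithm;
- an *energy query* $|x,y\rangle\mapsto|x,\,y+H(x)\bmod(n+1)\rangle$.

Operations independent of $H$ are free, including preparation of the uniform superposition $|\mu_0\rangle$. An algorithm is *energy-blind* if it makes no energy queries.

The identity in [2, Fact 3.1] reads
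$$
F(a,b):=|\langle\mu_a|\mu_b\rangle|^2=\frac{Z\big(\frac{a+b}2\big)^2}{Z(a)Z(b)}. \tag{1}
$$
In particular, $F(0,\infty)=Z(\infty)/|\Omega|$, so a single overlap contains the answer. That overlap can be as small as $e^{-q}$, which rules out measuring it directly. An ordinary cooling schedule does not help either: the product of the overlaps of its consecutive qsamples tends to $1$ as the schedule is refined.

### 1.2 Results

#### 1.2.1 Algorithmic contribution

We give two energy-blind algorithms that estimate $Z(\beta)$, for any $\beta\in[0,\infty]$, to relative error $\varepsilon$ (Theorem 2.8). When $\ln n\le q/\ln^2q$, they use respectively
$$
O(q/\varepsilon)\ \text{ reflections}\qquad\text{and}\qquad O(q^2/\varepsilon^2)\ \text{ copies}.
$$
The only quantum operation in the second algorithm is the swap test.

#### 1.2.2 Lower bound contribution

Both algorithms are optimal. Let $n\ge q$ and $\varepsilon\ge e^{-q/100}$. We prove that an algorithm estimating $Z(\infty)$ with $T_c$ copies, $T_r$ reflections and $T_e$ energy queries must satisfy
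$$
T_c\,\frac{\varepsilon^2}{q^2}+T_r\,\frac{\varepsilon}{q}+T_e\,\varepsilon\sqrt{\frac{\ln q}{q}}=\Omega(1) \tag{2}
$$
(Theorem 3.4). This holds even if temperatures may be chosen in superposition. An energy-blind algorithm with classical samples needs exponentially many of them (Fact 3.1). So once energies are withheld, qsamples have an exponential advantage over samples.

#### 1.2.3 A technical tool

For five equally spaced inverse temperatures $\beta_0<\dots<\beta_4$, Eq. (1) gives
$$
F(\beta_0,\beta_4)=F(\beta_0,\beta_2)\,F(\beta_1,\beta_3)^2\,F(\beta_2,\beta_4). \tag{3}
$$
We apply this identity recursively until every factor is at least $3/4$. The result is a kind of cooling schedule whose intervals overlap and carry integer weights. We show that an overlap $e^{-G}$ breaks into $O(G+d)$ factors, counted with multiplicity, where $d$ is the logarithmic depth of the recursion. It can then be estimated to relative error $\varepsilon$ with roughly $(G+d)/\varepsilon$ reflections (Theorem 2.7). Direct amplitude estimation would use about $e^{G/2}/\varepsilon$.

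#### 1.2.4 Applications

**Ground-state degeneracy.** The algorithms never refer to the basis $\{|x\rangle\}$, so they apply to the thermofield doubles of an unknown quantum Hamiltonian. Suppose it has dimension $e^q$, spectral width at most $h$, and gap at least $\Delta$ above the ground energy. We estimate its ground-state degeneracy with $O(q/\varepsilon)$ reflections whenever $\ln(h/\Delta)\le q/\ln^2q$ (Corollary 2.9).

For comparison, combining Theorem 2.3 and Corollary 2.6 of Wang, Stilck França and Slezak [17] gives $\tilde O(hq/(\Delta\varepsilon))$ state preparations. Their method also uses that many calls to a block encoding of the Hamiltonian, and a separate estimate of the ground energy.

**Entropy and high temperatures.** Qsamples are often available only up to some finite $\beta$. These suffice to estimate the entropy of $\mu_\beta$ with $\tilde O(q/\varepsilon)$ reflections. They also give $Z(\beta)$ if the average of $H$ over $\Omega$ is known, as it is for the Ising and Potts models (Corollary 2.10).

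#### 1.2.5 Comparison to prior works

| | Evaluates $H$ | Resource | Complexity |
|---|---|---|---|
| Kolmogorov [12], Guo et al. [8] | yes | classical samples | $O(q\ln n/\varepsilon^2)$ |
| Arunachalam et al. [2] | yes | reflections | $\tilde O(q/\varepsilon)$ |
| Cornelissen and Hamoudi [6] | yes | reflections | $\tilde O(q^{3/4}/\varepsilon)$ |
| Chen and Nannicini [5] | no | reflections | $\Omega(1/\varepsilon)$ |
| Fact 3.1 | no | classical samples | $\Omega(e^{q/2})$ |
| This work | no | copies | $\Theta(q^2/\varepsilon^2)$ |
| This work | no | reflections | $\Theta(q/\varepsilon)$ |

*Table 1. The cost of estimating $Z(\infty)$ for $q\le n\le\mathrm{poly}(q)$. See Theorems 2.8 and 3.4 for the full parameter ranges.*

Chen and Nannicini [5] study algorithms that access $H$ only through reflections, and ask for a lower bound that grows with $|\Omega|$. Our results settle the complexity in their model. Earlier algorithms are also charged per reflection, but their mean-estimation steps evaluate $H$. Eq. (2) shows that the sublinear bound of [6] cannot be reached without those evaluations. When energies are cheap, we do not improve the dependence on $q$ in [6].

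The closest algorithmic work is [17]. It writes each increment of $\ln Z$ as a weighted sum of logarithms of overlaps, plus a reweighting term that requires the Hamiltonian. It also proves that Hamiltonian queries are needed to find an unknown energy offset. That obstruction does not arise here, because $\min H=0$ fixes the offset, and degeneracy and entropy do not depend on it. Aaronson et al. [1] and Belovs and Rosmanis [3] prove that counting is exponentially hard with membership queries and qsamples at the single value $\beta=\infty$. The intermediate temperatures are therefore essential.

Several of our ingredients are known. The relation between thermal fidelity and specific heat appears in [18], and our approach is a discrete counterpart of measuring entropy by integrating the specific heat. Eq. (3) is the two-scale relation for linear splines. The conversion of probabilities into phases follows the idea of [7]. Our lower bound is an adversary argument [3, 10] on a purified random input, in the manner of Zhandry [19].

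## 2 Quantum algorithms

In this section we only use that $H$ takes values in $\{0\}\cup[1,n]$ and attains $0$. Let $f=\ln Z$. For an interval $I=[a,b]$, write $F(I)=F(a,b)$ and $g(I)=-\ln F(I)$.

### 2.1 Overlaps and tent functions

The *tent* of $I=[a,b]$ is the function $\Lambda_I(t)=\max\{0,\min\{t-a,\,b-t\}\}$.

**Fact 2.1 (Overlap as an integral).** *For every $I=[a,b]\subset[0,\infty)$,*
$$
g(I)=\int\Lambda_I(t)f''(t)\,dt. \tag{4}
$$
*The function $g$ is nonnegative and monotone under inclusion, and $g(I)\le\min\{q,\ n^2|I|^2/16\}$. If $b=a+8q$, then*
$$
0\le f(a)-f(\infty)-g(I)\le2e^{-3q}. \tag{5}
$$

*Proof.* Let $m=(a+b)/2$. By (1), $g(I)=f(a)+f(b)-2f(m)$, and integration by parts gives (4). Since $f''(t)=\mathrm{Var}_{\mu_t}[H]\in[0,n^2/4]$, we get nonnegativity, monotonicity and the bound $n^2|I|^2/16$. The function $f$ is nonincreasing with values in $[0,q]$, so $g(I)\le f(a)-f(b)\le q$.

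The middle expression in (5) equals $2f(m)-f(b)-f(\infty)$, which lies between $0$ and $2(f(m)-f(\infty))$. Finally, $Z(t)\le Z(\infty)+e^{q-t}$ gives $f(t)-f(\infty)\le e^{-3q}$ for all $t\ge4q$. ∎

The *children* $I^-,I^0,I^+$ of $I$ are its left half, the concentric interval of half its length, and its right half.

**Fact 2.2 (Refinement).** $\Lambda_I=\Lambda_{I^-}+2\Lambda_{I^0}+\Lambda_{I^+}$.

*Proof.* Both sides vanish outside $I$, are linear on each quarter of $I$, and agree at the endpoints of the quarters. ∎

### 2.2 An overlapping cooling schedule

Fix $J=[a,b]$ with $a<b<\infty$ and a known bound $G\ge g(J)$. The choice $G=q$ is always valid. Set
$$
d=\lceil\log_2(2+n|J|)\rceil,\qquad \ell=\sqrt{d(G+d)} .
$$
Let $h_k=|J|2^{-k-1}$. The descendants of $J$ at level $k\ge0$ are the intervals
$$
I=[a+(j-1)h_k,\ a+(j+1)h_k],\qquad 1\le j<2^{k+1}.
$$
For such an interval, define $\rho(I)=\min\{j,\,2^{k+1}-j\}$. This is the ratio $\Lambda_J/\Lambda_I$ at the center of $I$. Call $I$ *heavy* if $g(I)\ge1/8$.

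**Lemma 2.3 (Heavy intervals).** *There are $O(\ell)$ heavy intervals, and*
$$\sum_{I\text{ heavy}}\rho(I)\le192\,G+2d .$$

The proof is in Appendix A. The lemma controls the following procedure.

> **Algorithm 1. Overlapping schedule generation.**
>
> **Input:** an interval $J$. **Output:** a set $\mathcal L$ of intervals with weights $w$.
>
> Put $J$ in a queue with $w(J)=1$. All other weights start at $0$, and $\mathcal L=\emptyset$. While the queue is nonempty:
>
> 1. Remove the interval $I$ with the smallest left endpoint, taking the longest in case of a tie.
> 2. Estimate $F(I)$ to additive error $1/16$.
> 3. If the estimate is at least $13/16$, add $I$ to $\mathcal L$.
> 4. Otherwise *split* $I$: add $w(I),2w(I),w(I)$ to the weights of $I^-,I^0,I^+$, and insert those not already in the queue.

**Theorem 2.4 (Overlapping schedule).** *If all its estimates are accurate, Algorithm 1 has the following properties.*

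1. *It removes $O(\ell)$ intervals from the queue, and $W:=\sum_{I\in\mathcal L}w(I)=O(G+d)$.*
2. *Every $I\in\mathcal L$ has $F(I)\ge3/4$, and*
$$g(J)=\sum_{I\in\mathcal L}w(I)\,g(I). \tag{6}$$
3. *The left endpoints of the removed intervals, followed by $b$, form a sequence $a=t_0<\dots<t_m=b$ with $F(t_i,t_{i+1})\ge3/4$.*

*Proof.* By Fact 2.2, the identity
$$
\Lambda_J=\sum_{I\in\mathcal L\,\cup\,\text{queue}}w(I)\Lambda_I \tag{7}
$$
holds between iterations. Evaluating it at the center of $I$ gives $w(I)\le\rho(I)$. A child comes strictly after its parent in the order used in Step 1. The removed intervals are therefore strictly increasing in that order, and none is removed twice.

A split interval has $F(I)\le7/8$, so it is heavy. Splitting it inserts at most three intervals and raises the total weight in (7) by $3w(I)\le3\rho(I)$. Lemma 2.3 now gives the first claim. The second follows from Step 3, (4) and (7).

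For the third claim, let $t_{i+1}<b$ and consider the moment just before the first interval with left endpoint $t_{i+1}$ is removed. Every tent in the queue vanishes at $t_{i+1}$, but $\Lambda_J$ does not. By (7), some $I\in\mathcal L$ contains $t_{i+1}$. Its left endpoint is at most $t_i$, so $F(t_i,t_{i+1})\ge F(I)\ge3/4$. At termination, (7) forces some interval of $\mathcal L$ to end at $b$, and that interval contains $[t_{m-1},b]$. ∎

The same bounds apply to any initial part of a run in which the estimates have been accurate.

### 2.3 Estimating a small overlap

With reflections, we keep a single qsample and reuse it. The following standard technique is due to Marriott and Watrous [13]; see also [6, Proposition 2.3].

**Fact 2.5 (Coins and moves).** *Let $F=|\langle\phi|\psi\rangle|^2$. Given $|\psi\rangle$ and reflections about both states, one can flip a coin of bias $F$ and restore $|\psi\rangle$ with $O(1)$ expected reflections. One can also turn $|\psi\rangle$ into $|\phi\rangle$ with $O(1/F)$ expected reflections.*

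*Proof.* Alternately measure the projectors onto $|\phi\rangle$ and $|\psi\rangle$. The first outcome is the coin. Each later outcome repeats the previous one with probability $F$, so a pair of measurements changes the outcome with probability $r=2F(1-F)$.

The first pair fails to restore $|\psi\rangle$ with probability $r$, and in that case $1/r$ further pairs are needed on average. The first measurement fails to give $|\phi\rangle$ with probability $1-F$, and again $1/r$ further pairs are then needed on average. ∎

We also need to write the logarithm of an overlap into a phase. The proof is in Appendix B.

**Lemma 2.6 (Overlap to phase).** *Let $F=|\langle\phi|\psi\rangle|^2\ge3/4$, $0\le\tau\le\tau_{\max}$ and $0<\eta\le1/2$. There is a circuit with $O(\tau_{\max}+\ln(1/\eta))$ reflections about $|\psi\rangle$ and $|\phi\rangle$ that maps $|0\rangle|\psi\rangle$ to within distance $\eta$ of $F^{-i\tau}|0\rangle|\psi\rangle$. Only its single-qubit gates depend on $\tau$, so $\tau$ may be controlled by a quantum register.*

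**Theorem 2.7 (Small overlaps).** *Let $J=[a,b]$, $G$, $d$ and $\ell$ be as above, and let $0<\varepsilon\le1/2$. Each of the following can be done without energy queries, with probability at least $19/20$:*

*(a) estimate $g(J)$ to additive error $\varepsilon$ from $O((G+d)^2/\varepsilon^2)$ copies;*

*(b) turn $|\mu_a\rangle$ into $|\mu_b\rangle$ with $O(\ell\ln\ell)$ reflections;*

*(c) estimate $g(J)$ to additive error $\varepsilon$, starting from $|\mu_a\rangle$, with $O((G+d)/\varepsilon+\ell\ln\ell)$ reflections.*

*Only inverse temperatures in $J$ are used.*

*Proof.* In every case we run Algorithm 1 with $O(\ln\ell)$ independent trials per estimate. By Hoeffding's inequality, all estimates are accurate with probability at least $0.99$. We abort if the bounds of Theorem 2.4(1) are exceeded.

**Part (a).** A swap test on the qsamples at the endpoints of $I$ gives a $\pm1$ variable with mean $F(I)$. We use these as the trials. Afterwards, for each $I\in\mathcal L$, let $X_I$ be the average of $m_I=\lceil Cw(I)W/\varepsilon^2\rceil$ fresh swap tests, where $C$ is a large constant. Output $\sum_Iw(I)u(X_I)$, where $u(x)=-\ln\max\{x,1/2\}$.

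For $F\in[3/4,1]$ and $x\in[-1,1]$,
$$
\Big|u(x)-u(F)+\frac{x-F}{F}\Big|\le14(x-F)^2 .
$$
For $x\ge1/2$ this follows from Taylor's theorem. For $x<1/2$ it follows because $u$ is $2$-Lipschitz and $|x-F|\ge1/4$.

By (6), the error of the output is therefore a linear term plus a remainder. The linear term has mean zero and variance at most
$$\tfrac{16}9\sum_Iw(I)^2/m_I\le2\varepsilon^2/C.$$
Since $|\mathcal L|\le W$, the expected absolute value of the remainder is at most
$$14\sum_Iw(I)/m_I\le14\varepsilon^2/C.$$
Chebyshev's and Markov's inequalities give the claimed accuracy. The number of copies is $O(W^2/\varepsilon^2+\ell\ln\ell)$, and $\ell\le G+d$.

**Part (b).** Hold the qsample at the left endpoint of the current interval, and use Fact 2.5 for the trials and the moves. By Theorem 2.4(3), each move has constant expected cost, including the last move to $b$. The expected cost up to the first inaccurate estimate is $O(\ell\ln\ell)$. Aborting at a large constant multiple of this bound adds at most $0.01$ to the failure probability.

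**Part (c).** Run part (b), then return to $|\mu_a\rangle$ along the sequence $(t_i)$. Let $M$ be the least power of two that is at least $C(G+3)/\varepsilon$, and prepare a control register in the state $M^{-1/2}\sum_{k<M}|k\rangle$.

Traverse the sequence once more. At the left endpoint of each $I\in\mathcal L$, apply Lemma 2.6 to the two endpoint qsamples of $I$, with
$$
\tau=\frac{2\pi k\,w(I)}{G+3},\qquad\eta=\frac1{100|\mathcal L|}.
$$
Here $\tau_{\max}=O(w(I)/\varepsilon)$, so these steps cost $O(W/\varepsilon+\ell\ln\ell)$ in total.

Suppose first that the phase steps are exact. The qsample then stays unentangled with the control register, so the moves do not disturb that register. They cost $O(\ell)$ in expectation, and we cut them off with failure probability at most $0.01$. By (6), the control register ends in the state
$$
M^{-1/2}\sum_{k<M}e^{2\pi ik\,g(J)/(G+3)}|k\rangle .
$$
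For large $C$, an inverse Fourier transform and a measurement give $g(J)$ modulo $G+3$, to error $\varepsilon$, with probability at least $0.99$. We output the representative in $[-1,G+2)$.

Replacing the exact phase steps by the actual ones changes the output distribution by at most $|\mathcal L|\eta=0.01$. The five sources of failure total at most $1/20$. ∎

### 2.4 Estimating the partition function

**Theorem 2.8 (Energy-blind estimation).** *Let $\beta\in[0,\infty]$, $e^{-q}\le\varepsilon\le1/2$, and $L=\sqrt{(q+\ln n)\ln(2nq)}$. There are energy-blind algorithms that estimate $Z(\beta)$ to relative error $\varepsilon$, with probability at least $4/5$, using*
$$
O\Big(\frac{q+\ln n}{\varepsilon}+L\ln L\Big)\text{ reflections}\qquad\text{or}\qquad O\Big(\frac{(q+\ln n)^2}{\varepsilon^2}\Big)\text{ copies}.
$$
*For $\ln n\le q/\ln^2q$, these bounds are $O(q/\varepsilon)$ and $O(q^2/\varepsilon^2)$.*

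*Proof.* Write
$$
f(\beta)=q-[f(0)-f(\infty)]+[f(\beta)-f(\infty)].
$$
By (5), the brackets are within $2e^{-3q}$ of $g([0,8q])$ and $g([\beta,\beta+8q])$, respectively. If $\beta\ge4q$, the second bracket is at most $e^{-3q}$ and we drop it.

Estimate the remaining terms to error $\varepsilon/8$ by Theorem 2.7, with $G=q$ and $d=O(\ln(2nq))$. When using reflections, obtain the starting state $|\mu_\beta\rangle$ from part (b) on $[0,\beta]$. There are at most three calls, so all succeed with probability at least $17/20$. The error in $f(\beta)$ is then at most $\varepsilon/4+4e^{-3q}\le\varepsilon/2$. Exponentiating proves the theorem. ∎

The *thermofield double* of a Hermitian matrix $\mathsf H$ at inverse temperature $\beta$ is the unit vector proportional to $(e^{-\beta\mathsf H/2}\otimes\mathbb I)\sum_x|x\rangle|x\rangle$.

**Corollary 2.9 (Degeneracy).** *Let $\mathsf H$ be an unknown Hermitian matrix of dimension $e^q$ with least eigenvalue $E_0$. Suppose its other eigenvalues lie in $[E_0+\Delta,E_0+h]$, where $\Delta$ and $h$ are known. Then the multiplicity of $E_0$ can be estimated from thermofield doubles alone, with the guarantees of Theorem 2.8 for $n=h/\Delta$.*

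*Proof.* Let $\{|v\rangle\}$ be an orthonormal eigenbasis of $\mathsf H$. In the orthonormal family $\{|v\rangle|\bar v\rangle\}$, the thermofield double at $\beta/\Delta$ is the qsample at $\beta$ for the eigenvalues of $(\mathsf H-E_0)/\Delta$. The algorithms do not need to know this family, and the state at $\beta=0$ is known. ∎

Theorem 2.8 uses temperatures colder than the target. In general it must, because at high temperature the qsamples of $H=0$ are exponentially close to those of a Hamiltonian that equals $1$ except at one point. The next corollary avoids colder temperatures. Its proof is in Appendix C.

**Corollary 2.10 (Bounded inverse temperature).** *Let $0<\beta<\infty$ and $0<\varepsilon\le1/2$. Using only reflections at inverse temperatures in $[0,\beta]$, one can estimate the following to additive error $\varepsilon$, with probability at least $4/5$:*

*(a) the entropy of $\mu_\beta$, with $\tilde O(q/\varepsilon)$ reflections;*

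*(b) $\ln Z(\beta)$, with $\tilde O((1+n\beta)/\varepsilon)$ reflections, provided $\mathbb E_{\mu_0}[H]$ is known.*

*The hidden factors are polylogarithmic in $q$, $1/\varepsilon$ and $2+n\beta$.*

## 3 Lower bounds

Throughout this section, $N=|\Omega|$.

### 3.1 Classical samples

The classical bound is a standard birthday argument.

**Fact 3.1.** *Let $4$ divide $N$. Estimating $Z(\infty)$ to relative error $1/4$ with probability $4/5$, given only samples $x\sim\mu_\beta$ at adaptively chosen $\beta$, requires $\Omega(\sqrt N)$ samples.*

*Proof.* Let $H$ be $0$ on a uniformly random set of size either $N/2$ or $N/4$, and $1$ elsewhere. An estimator distinguishes these two cases. Every Gibbs probability is at most $4/N$. After $t$ samples, the next one repeats an earlier sample with probability at most $4t/N$. Otherwise, by symmetry, it is uniform among the unseen points. In both cases, $T$ samples are therefore within total variation distance $2T^2/N$ of uniform sampling without replacement. ∎

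### 3.2 Hamiltonians with independent energies

We allow an algorithm to choose the type of its next call using earlier measurement outcomes, and to choose $\beta$ in superposition. It has fixed budgets $T_c,T_r,T_e$ for the three types of call, and we write $T=T_c+T_r+T_e$.

We run algorithms on arbitrary functions $H:\Omega\to\mathbb N$, with the budgets enforced by counters. If $H$ has no zero, we let $|\mu_\infty\rangle$ be an arbitrary fixed unit vector.

For a distribution $p$ on $\mathbb N$ with $p(0)>0$, write $H\sim p^\Omega$ when the values $H(x)$ are independent with law $p$. Define unit vectors $\psi_\beta\in\ell^2(\mathbb N)$ by
$$
\psi_\beta(E)=\sqrt{p(E)e^{-\beta E}/z(\beta)},\qquad z(\beta)=\sum_Ep(E)e^{-\beta E}.
$$
Define $\psi'_\beta$ in the same way from a second distribution $p'$. The next lemma says that copies and reflections reveal the curve $\beta\mapsto\psi_\beta$ only up to a rotation.

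**Lemma 3.2 (Rotated curves).** *Let $p(0),p'(0)\ge p_*$. Suppose a real orthogonal operator $U$ on $\ell^2(\mathbb N)$ satisfies*
$$
U\psi_0'=\psi_0,\qquad\|U\psi'_\beta-\psi_\beta\|\le\delta\ \text{ for all }\beta\in[0,\infty],\qquad\|U-\mathbb I\|\le\kappa .
$$
*Assume $\eta:=3p_*^{-1}\sqrt{(2T+1)/N}\le1$. If an algorithm distinguishes $H\sim p^\Omega$ from $H\sim p'^{\,\Omega}$, with success probability at least $3/4$ in each case, then*
$$
\tfrac12T_c\delta^2+8T_r\delta+2T_e\kappa\ \ge\ \tfrac18-20T\sqrt\eta-8T^2\eta .
$$

*Proof.* The proof has four steps: purify the input, establish a law of large numbers, bound the effect of one call, and sum over the calls.

**Step 1: purification.** Defer all measurements and store $H$ in an input register $\ell^2(\mathbb N)^{\otimes\Omega}$. Each call is an isometry $O$ controlled by this register. The two cases differ only in the initial state of the register, which is $\psi_0^{\otimes N}$ or $\psi_0'^{\otimes N}$.

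Let $\Psi_t$ and $\Psi_t'$ be the joint states after $t$ calls and the input-independent unitary that follows them. Let $\Gamma=U^{\otimes N}$ act on the input register, and put $\tilde\Psi_t=\Gamma\Psi'_t$. Then $\tilde\Psi_0=\Psi_0$, and $\tilde\Psi_t$ evolves by the same algorithm with $O$ replaced by $\tilde O=\Gamma O\Gamma^\dagger$.

The operator $\Gamma$ does not affect the output distribution. The final states therefore have trace distance at least $1/2$, which gives
$$
|\langle\tilde\Psi_T|\Psi_T\rangle|\le\sqrt3/2<7/8 . \tag{8}
$$

**Step 2: a law of large numbers.** For an operator $X$ on $\ell^2(\mathbb N)$, let $X_x$ denote $X$ acting on the factor indexed by $x$. Let $P=|\psi_0\rangle\langle\psi_0|$ and $Q=\mathbb I-P$. We call $\sum_xQ_x$ the *excitation number*, and let $\Pi_k$ project onto its eigenvalues at most $k$. Define
$$
\mathsf M[X]=\frac1N\sum_xX_x,\qquad \mathsf V[X]=\frac1{\sqrt N}\sum_xX_x\otimes|x\rangle .
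$$
Then $\mathsf V[X]^\dagger\mathsf V[Y]=\mathsf M[X^\dagger Y]$. Both $\mathsf V[X]$ and its adjoint change the excitation number by at most one. We claim that
$$
\big\|(\mathsf M[X]-\langle\psi_0|X|\psi_0\rangle\mathbb I)\,\Pi_k\big\|\le3\|X\|\sqrt{(k+1)/N}. \tag{9}
$$

For any $Y$ and any unit vector $\xi$ in the range of $\Pi_k$, Cauchy–Schwarz gives
$$\Big\|\sum_x(YQ)_x\xi\Big\|\le\|Y\|\sum_x\|Q_x\xi\|\le\|Y\|\sqrt{Nk}.$$
Put $X^\circ=X-\langle\psi_0|X|\psi_0\rangle\mathbb I$, so that $X^\circ=X^\circ Q+QXP$. Summed over $x$, the first term has norm at most $2\|X\|\sqrt{Nk}$ on the range of $\Pi_k$. The sum of the second term maps that range into the range of $\Pi_{k+1}$. Applying the displayed bound to its adjoint shows that it contributes at most $\|X\|\sqrt{N(k+1)}$. Dividing by $N$ proves (9).

**Step 3: one call.** Fix $\beta$. Let $A$ be the diagonal operator with entries $e^{-\beta E/2}/\sqrt{z(\beta)}$. Let $A'$ be its counterpart for $p'$, and set $B=UA'U^\dagger$. Then
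$$
A\psi_0=\psi_\beta,\qquad B\psi_0=U\psi_\beta',\qquad\|A\|^2,\ \|B\|^2\le1/p_* .
$$
Let $C:|H\rangle\mapsto|H\rangle|\mu_\beta\rangle$ be the isometry that supplies a copy. Checking on each basis vector $|H\rangle$ gives
$$
\mathsf V[A]=C\,\mathsf M[A^2]^{1/2},\qquad\mathsf V[A]\mathsf V[A]^\dagger=CC^\dagger\,\mathsf M[A^2].
$$
These identities also hold with $A'$ in place of $A$, for the same $C$. Conjugating by $\Gamma$ shows that they hold for the pair $(B,\tilde C)$.

By (9), $\|(\mathsf M[A^2]-\mathbb I)\Pi_j\|\le\eta$ for $j\le2T$. Since $|1-\sqrt y|\le|1-y|$ for $y\ge0$, we obtain
$$
\|(C-\mathsf V[A])\Pi_j\|\le\eta,\qquad\|(CC^\dagger-\mathsf V[A]\mathsf V[A]^\dagger)\Pi_j\|\le\eta,\qquad\|\mathsf V[A]\Pi_j\|\le2. \tag{10}
$$
The same bounds hold for $(B,\tilde C)$. Applying (9) to $(A-B)^2$ gives
$$
\|\mathsf V[A-B]\Pi_j\|\le\sqrt{\delta^2+4\eta}\le\delta+2\sqrt\eta . \tag{11}
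$$
We now bound $\|\Pi_k(\tilde O^\dagger O-\mathbb I)\Pi_k\|$ for $k\le2T-2$, separately for each type of call.

*Copies.* By (10), replacing $\tilde C^\dagger C$ with $\mathsf V[B]^\dagger\mathsf V[A]=\mathsf M[BA]$ costs at most $3\eta$. By (9), replacing this with the scalar $\langle U\psi'_\beta|\psi_\beta\rangle$ costs at most $\eta$. That scalar is an inner product of real unit vectors at distance at most $\delta$, so it is within $\delta^2/2$ of $1$. The bound is $\delta^2/2+4\eta$.

*Reflections.* Here $O=2CC^\dagger-\mathbb I$, and it suffices to bound $\|(O-\tilde O)\Pi_k\|$. We have
$$
\mathsf V[A]\mathsf V[A]^\dagger-\mathsf V[B]\mathsf V[B]^\dagger=\mathsf V[A-B]\,\mathsf V[A]^\dagger+\mathsf V[B]\,\mathsf V[A-B]^\dagger .
$$
On the range of $\Pi_k$, we may insert $\Pi_{k+1}$ between the factors of each product on the right. By (10) and (11), each product then has norm at most $2(\delta+2\sqrt\eta)$. The bound is
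$$4\eta+8(\delta+2\sqrt\eta)\le8\delta+20\sqrt\eta.$$

*Energy queries.* A query at $x$ touches only the factor $x$ of the input register. On this block, $\tilde O=U_xOU_x^\dagger$. The bound is $2\kappa$.

Controlling a call on $\beta$, on its type or on an extra qubit gives a direct sum, so the bounds apply block by block.

**Step 4: summation.** By (10), on the range of $\Pi_k$ every call is within $2\eta$ of an operator that raises the excitation number by at most two. Induction gives $\|(\mathbb I-\Pi_{2t})\Psi_t\|\le2t\eta$, and likewise for $\tilde\Psi_t$.

Call $t+1$ changes the inner product of the two states by $\langle\tilde\Psi_t|(\tilde O^\dagger O-\mathbb I)|\Psi_t\rangle$. Inserting $\Pi_{2t}$ on both sides changes this quantity by at most $8t\eta$.

Let $\pi_{t,s}$ and $\tilde\pi_{t,s}$ be the probabilities, in the two runs, that this call has type $s\in\{c,r,e\}$. Put $(\gamma_c,\gamma_r,\gamma_e)=(\delta^2/2,\,8\delta,\,2\kappa)$. By Step 3, the change has modulus at most
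$$
\sum_s\gamma_s\sqrt{\pi_{t,s}\tilde\pi_{t,s}}+20\sqrt\eta+8t\eta .
$$
The budgets and Cauchy–Schwarz give $\sum_t\sqrt{\pi_{t,s}\tilde\pi_{t,s}}\le T_s$. The inner product starts at $1$, so summing over $t$ and using (8) proves the lemma. ∎

### 3.3 Poisson energies

If $p$ is Poisson with mean $\lambda$, then $\psi_\beta$ is the harmonic-oscillator coherent state of amplitude $\sqrt\lambda\,e^{-\beta/2}$. Increasing $\lambda$ by $\varepsilon$ changes the expected number of ground states by a factor $e^{-\varepsilon}$, and moves the curve by about $\varepsilon/\sqrt\lambda$.

This motion is a dilation of all the amplitudes. A single squeezing operator undoes it at every temperature, up to an error of order $\varepsilon/\lambda$. The following lemma, proved in Appendix D, also keeps that operator close to the identity.

**Lemma 3.3 (Squeezing).** *Let $p,p'$ be Poisson with means $\lambda'\ge\lambda\ge2$, and let $s=\frac12\ln(\lambda'/\lambda)$. There is an operator $U$ as in Lemma 3.2 with $\delta=4s$ and $\kappa=O(s\sqrt{\lambda'\ln\lambda'})$.*

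**Theorem 3.4 (Trade-off).** *There is a constant $c>0$ such that the following holds for all sufficiently large $q$, all $n\ge q$, and all $e^{-q/100}\le\varepsilon\le1/2$. Suppose an algorithm estimates $Z(\infty)$ to relative error $\varepsilon$, with probability at least $4/5$, for every $H:\Omega\to\{0,\dots,n\}$ with minimum $0$. Then*
$$
T_c\,\frac{\varepsilon^2}{q^2}+T_r\,\frac\varepsilon q+T_e\,\varepsilon\sqrt{\frac{\ln q}q}\ \ge\ c .
$$

*Proof.* Let $p,p'$ be Poisson with means $\lambda=q/100$ and $\lambda'=\lambda+3\varepsilon\le q/50$. Under either law,
$$\Pr[H(x)\ge q]\le(e/50)^q\le e^{-2q}.$$
All energies are therefore at most $n$, except with probability at most $e^{-q}$.

The number of zeros of $H$ is binomial with mean $Ne^{-\lambda}$ or $Ne^{-\lambda'}$, and both means are at least $e^{0.98q}$. By Chebyshev's inequality, it is within a factor $1\pm\varepsilon/10$ of its mean with probability $1-o(1)$. For $\varepsilon\le1/2$,
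$$
(1+\varepsilon)(1+\varepsilon/10)\,e^{-3\varepsilon}<(1-\varepsilon)(1-\varepsilon/10).
$$
Comparing the estimate with a threshold thus distinguishes the two laws with probability at least $4/5-o(1)\ge3/4$.

We may assume that the left side of the claimed inequality is at most $1$. Then $T\le3q^2/\varepsilon^2\le3q^2e^{q/50}$. With $p_*=e^{-q/50}$, we get $\eta=O(qe^{-0.47q})$, so $T\sqrt\eta+T^2\eta=o(1)$.

Since $s\le150\varepsilon/q$, Lemma 3.3 gives $\delta=O(\varepsilon/q)$ and $\kappa=O(\varepsilon\sqrt{\ln q/q})$. Lemma 3.2 completes the proof. ∎

Setting $T_e=0$ shows that both bounds of Theorem 2.8 are optimal, for these $\varepsilon$, whenever $q\le n\le e^{q/\ln^2q}$.

## 4 Conclusion

The overlaps between Gibbs qsamples determine the partition function, and they can be measured efficiently enough to recover it. This takes $\Theta(q/\varepsilon)$ reflections or $\Theta(q^2/\varepsilon^2)$ copies, whereas classical samples without energies are exponentially less useful. An algorithm that beats both bounds must evaluate the Hamiltonian $\Omega(\sqrt{q/\ln q}/\varepsilon)$ times.

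### 4.1 Open questions

(1) What is the energy-blind complexity for $n\ll q$, where integrality of the energies may help? (2) Can the algorithms work with an uncalibrated temperature control, so that a request for $\beta$ returns the qsample at an unknown increasing function of $\beta$? (3) Does the lower bound hold for thermofield doubles of unknown *local* quantum Hamiltonians?

## A Bounding the heavy intervals

*Proof of Lemma 2.3.* By Fact 2.1, a heavy interval has $n|I|>1$, so its level is less than $d$. Call a heavy interval *minimal* if it contains no other heavy interval. Every heavy interval contains a minimal one.

We first show that a point is interior to at most four minimal intervals. It is interior to at most two intervals of any one level, so it suffices to rule out three different levels.

Suppose that two minimal intervals of different levels have intersecting interiors. The shorter is not contained in the longer, so its interior contains an endpoint of the longer. That endpoint lies on the grid $a+h_k\mathbb Z$, where $k$ is the level of the shorter interval. It must therefore be the center of the shorter interval.

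Now suppose that minimal intervals with $|I_1|>|I_2|>|I_3|$ share an interior point. The centers of $I_2$ and $I_3$ are both endpoints of $I_1$, so their distance is $0$ or $|I_1|$. The center of $I_3$ is also an endpoint of $I_2$, so their distance is $|I_2|/2$. This is a contradiction.

The function $\Lambda_J$ is concave and nonnegative on $J$, so $\rho(I)\Lambda_I\le\Lambda_J$ for every descendant $I$. Using (4),
$$
\sum_{I\text{ minimal}}\rho(I)\le8\sum_{I\text{ minimal}}\rho(I)g(I)\le8\cdot4\int\Lambda_Jf''\le32G .
$$

For $I$ at level $k$, the quantity $(\rho(I)-1)h_k$ is the distance from $I$ to $\{a,b\}$. Hence an interval $I'\supseteq I$ that lies $i$ levels above $I$ satisfies
$$\rho(I')-1\le2^{-i}(\rho(I)-1).$$
There are at most two such intervals for each $i\ge1$, so $\sum_{I'\supseteq I}(\rho(I')-1)\le3\rho(I)$. Summing over minimal $I$ gives
$$\sum_{I'\text{ heavy}}(\rho(I')-1)\le96G.$$
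At most two intervals per level have $\rho=1$, and all others satisfy $\rho\le2(\rho-1)$. This proves the bound $192G+2d$.

Finally, let $m_k$ be the number of heavy intervals at level $k$. Each value of $\rho$ occurs at most twice per level, so the values of $\rho$ on these intervals sum to at least $m_k^2/4$. By Cauchy–Schwarz,
$$
\sum_{k<d}m_k\le\Big(d\sum_{k<d}m_k^2\Big)^{1/2}\le2\sqrt{d(192G+2d)}=O(\ell).\qquad∎
$$

## B Proof of the overlap-to-phase conversion

We use the following result of Motlagh and Wiebe [15]. Let $\mathcal P$ be a complex polynomial of degree at most $D$ with $|\mathcal P|\le1$ on the unit circle. For any unitary $S$, the operator $\mathcal P(S)$ is the $|0\rangle\langle0|$ block of a circuit with one ancilla qubit, $D$ controlled applications of $S$, and single-qubit gates that depend only on $\mathcal P$.

*Proof of Lemma 2.6.* Let $S$ be the product of the two reflections, and let $Y=(2\mathbb I-S-S^\dagger)/4$. On the span of the two states, $S$ is a rotation by $2\theta$, where $\cos^2\theta=F$. Hence $Y|\psi\rangle=(1-F)|\psi\rangle$.

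Let $P$ be a polynomial of degree at most $D$ with $|P|\le1$ on $[0,1]$. Then $z^DP\big((2-z-z^{-1})/4\big)$ is a polynomial of degree at most $2D$, bounded by $1$ on the unit circle. The cited circuit followed by $S^{-D}$ has block $P(Y)$ and uses $O(D)$ reflections. It remains to choose $P$.

The function $v(y)=(1-y)^{-i\tau}$ is analytic in the open unit disc, where its modulus is at most $e^{2\tau_{\max}}$. By Cauchy's estimate, its Taylor coefficients obey the same bound. Put $\gamma=\eta^2/6$, and choose integers $r,m=O(\tau_{\max}+\ln(1/\eta))$ such that
$$
4e^{2\tau_{\max}}(3/4)^{r+1}\le\gamma,\qquad(r+1)e^{2\tau_{\max}}e^{-m/8}\le\gamma .
$$
The Taylor polynomial $v_r$ of degree $r$ is within $\gamma$ of $v$ on $[0,3/4]$. On all of $[0,1]$, its modulus is at most $(r+1)e^{2\tau_{\max}}$.

The polynomial $\chi(y)=\Pr[\mathrm{Bin}(m,y)\le m/2]$ maps $[0,1]$ into itself. By Hoeffding's inequality, it is at least $1-e^{-m/8}$ on $[0,1/4]$ and at most $e^{-m/8}$ on $[3/4,1]$. It follows that $P=v_r\chi/(1+\gamma)$ satisfies $|P|\le1$ on $[0,1]$ and $|P-v|\le3\gamma$ on $[0,1/4]$.

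Since $1-F\le1/4$, the inner product of the output with $F^{-i\tau}|0\rangle|\psi\rangle$ has real part at least $1-3\gamma$. Their distance is at most $\sqrt{6\gamma}=\eta$. The degree bound $r+m$ does not depend on $\tau$, so neither does the sequence of reflections. ∎

## C Estimation at bounded inverse temperature

*Proof of Corollary 2.10.* We use two limiting forms of the recursive-doubling identity of [17]:
$$
\sum_{k\ge0}2^kg([\beta-2^{-k}\beta,\ \beta])=q-\big(f(\beta)-\beta f'(\beta)\big), \tag{12}
$$
$$
\sum_{k\ge0}2^kg([0,\ 2^{-k}\beta])=f(\beta)-q+\beta\,\mathbb E_{\mu_0}[H]. \tag{13}
$$
Both sums telescope. Their $k$th terms are $u_k-u_{k+1}$, with $u_k=2^k(f(\beta-2^{-k}\beta)-f(\beta))$ in (12) and $u_k=2^k(f(2^{-k}\beta)-f(0))$ in (13). The entropy of $\mu_\beta$ is $f(\beta)-\beta f'(\beta)$, so it suffices to estimate the left sides.

Write either sum as $\sum_k2^kg_k$. We claim that
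$$
g_k\le\min\{D2^{-k},\ D^24^{-k}\},
$$
with $D=q+2$ for (12) and $D=1+n\beta$ for (13). The first bound holds because the terms are nonnegative and the sum is at most $D$. For (13), the second bound follows from Fact 2.1.

For (12), note that $\Pr_{x\sim\mu_t}[-\ln\mu_t(x)>q+y]\le e^{-y}$ for $y\ge0$. Therefore
$$t^2f''(t)=\mathrm{Var}[\ln\mu_t(x)]\le\mathbb E[\ln^2\mu_t(x)]\le(q+2)^2.$$
For $k\ge1$ the interval lies in $[\beta/2,\beta]$, so (4) gives the second bound. For $k=0$ it follows from the first.

Let $K=\lceil\log_2(4D^2/\varepsilon)\rceil$. The terms with $k\ge K$ sum to at most $\varepsilon/2$. We estimate each remaining $g_k$ to error $\varepsilon_k=2^{-k}\varepsilon/(2K)$.

If $2^k\le D$, use Theorem 2.7(c) with $G=D2^{-k}$. This costs $\tilde O(D/\varepsilon)$ reflections.

If $2^k>D$, then $p_k:=1-e^{-g_k}\le\min\{D^24^{-k},\,1-1/e\}$. Amplitude estimation [4] with $O(t)$ reflections finds $p_k$ to error $2\pi\sqrt{p_k}/t+\pi^2/t^2$, with probability at least $8/\pi^2$. Since $2^K\le8D^2/\varepsilon$, some $t=O(DK/\varepsilon)$ makes this error at most $\varepsilon_k/e$. Clip the estimate to $[0,1-1/e]$ and apply $p\mapsto-\ln(1-p)$, which is $e$-Lipschitz there.

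Each run starts from an endpoint qsample, prepared from $|\mu_0\rangle$ by Theorem 2.7(b) with $G=D$. It succeeds with probability at least $3/4$. Taking the median of $O(\ln K)$ runs for each $k$, followed by a union bound, completes the proof. ∎

## D Proof of the squeezing lemma

*Proof of Lemma 3.3.* For $\alpha\ge0$, let $c_\alpha(E)=e^{-\alpha^2/2}\alpha^E/\sqrt{E!}$. Then $\psi_\beta=c_\alpha$ and $\psi'_\beta=c_{\alpha e^s}$, where $\alpha=\sqrt\lambda\,e^{-\beta/2}$.

Let $\hat a|E\rangle=\sqrt E\,|E-1\rangle$ and $\hat b=\hat a-\alpha$. We have
$$\hat bc_\alpha=0,\qquad[\hat b,\hat b^\dagger]=\mathbb I,\qquad\partial_\alpha c_\alpha=\hat b^\dagger c_\alpha.$$
The vectors $e_j=(\hat b^\dagger)^jc_\alpha/\sqrt{j!}$ are therefore orthonormal, with $\hat b^\dagger e_j=\sqrt{j+1}\,e_{j+1}$ and $\hat be_j=\sqrt j\,e_{j-1}$.

Consider the real antisymmetric matrix
$$
K=\tfrac12\big((\hat a^\dagger)^2-\hat a^2\big)=\tfrac12\big((\hat b^\dagger)^2-\hat b^2\big)+\alpha(\hat b^\dagger-\hat b),
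$$
which does not depend on $\alpha$. It satisfies
$$
\|Kc_\alpha-\alpha\,\partial_\alpha c_\alpha\|=\tfrac12\|(\hat b^\dagger)^2c_\alpha\|=1/\sqrt2 .
$$

We next replace $K$ by a bounded matrix. For an integer $r\ge1$, put $\sigma=2r+2\sqrt{2r\lambda'}$. If $\alpha\le\sqrt{\lambda'}$, then $K$ has norm at most $\sigma$ on the span of $e_0,\dots,e_{2r-2}$. Each application of $K$ raises the largest index by at most two, so $\|K^rc_\alpha\|\le\sigma^r$. Fix $r=O(\ln\lambda')$ with $4\sigma2^{-r}\le1$. Then $\sigma=O(\sqrt{\lambda'\ln\lambda'})$.

Let $K_m$ be the top-left $m\times m$ block of $K$ in the basis $\{|E\rangle\}$, extended by zero. The matrix $K$ is banded with linearly growing entries, and $c_\alpha(E)\le\lambda'^{E/2}/\sqrt{E!}$. For each fixed $j$, it follows that $K_m^jc_\alpha\to K^jc_\alpha$ as $m\to\infty$, uniformly in $\alpha\le\sqrt{\lambda'}$. Choose $m$ so large that, for all such $\alpha$,
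$$
\|K_mc_\alpha-\alpha\,\partial_\alpha c_\alpha\|\le1,\qquad\|K_m^rc_\alpha\|\le(2\sigma)^r .
$$

Let $K'$ be $K_m$ multiplied by the spectral projector of $-K_m^2$ onto $[0,(4\sigma)^2]$. This projector is real and commutes with $K_m$. Hence $K'$ is real and antisymmetric, with $\|K'\|\le4\sigma$. By the spectral theorem,
$$
\|(K_m-K')c_\alpha\|\le(4\sigma)^{1-r}\|K_m^rc_\alpha\|\le4\sigma2^{-r}\le1 .
$$
Thus $\|K'c_\alpha-\alpha\,\partial_\alpha c_\alpha\|\le2$ for all $\alpha\le\sqrt{\lambda'}$.

For $\alpha\le\sqrt\lambda$ and $t\in[0,s]$, the derivative of $e^{-tK'}c_{\alpha e^t}$ with respect to $t$ therefore has norm at most $2$. The orthogonal operator $U_0=e^{-sK'}$ satisfies
$$
\|U_0\psi'_\beta-\psi_\beta\|\le2s\ \text{ for all }\beta,\qquad\|U_0-\mathbb I\|\le4\sigma s .
$$

Finally, let $U_1$ be the plane rotation that takes the real unit vector $U_0\psi_0'$ to $\psi_0$. Then $\|U_1-\mathbb I\|=\|U_0\psi'_0-\psi_0\|\le2s$. The operator $U=U_1U_0$ maps $\psi'_0$ to $\psi_0$, and it meets the remaining requirements with $\delta=4s$ and $\kappa=(4\sigma+2)s$. ∎
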